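# A Complexity Dichotomy for Counting Markov Equivalence Classes with Special Skeletons

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many Markov equivalence classes (MECs) of DAGs have a given graph as their skeleton? This number can be computed in polynomial time for trees. It can also be computed in fixed-parameter time in the treewidth and the degree, with a faster algorithm for chordal graphs. We determine the complexity of the problem on every class of chordal graphs defined by one forbidden induced subgraph $H$. It is solvable in polynomial time if $H$ is complete, an induced subgraph of the path $P_4$, or an induced subgraph of $K_5$ minus two adjacent edges. For every other $H$ it is #P-complete. Without chordality, the problem is #P-complete on $H$-free graphs unless every $H$-free graph has exactly one MEC.

In particular, counting MECs is #P-complete for split graphs, for unit interval graphs covered by two cliques, and for complete multipartite graphs, although the DAGs with these skeletons are easy to count. Both the algorithms and the reductions rest on an analogue, for MECs, of Stanley's theorem on acyclic orientations.

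## 1 Introduction

A Bayesian network describes conditional independence relations by a directed acyclic graph (DAG). Different DAGs may describe the same relations, and they are then called Markov equivalent. Verma and Pearl (1990) showed that this happens exactly when they have the same skeleton and the same v-structures, that is, induced subgraphs $a\to b\leftarrow c$.

Many learning methods first recover the skeleton $G$ and then orient it. The number $M(G)$ of Markov equivalence classes (MECs) with skeleton $G$ is the number of models that remain after the first step. Formulas and algorithms for $M(G)$ have been found for one family of skeletons at a time. We ask which families admit a polynomial-time algorithm at all.

**Related Work.** Gillispie and Perlman (2001) enumerated MECs on at most ten nodes. Radhakrishnan, Solus and Uhler (2017, 2018) studied $M(G)$ through generating functions. They obtained formulas for paths, cycles, several families of trees and $K_{2,p}$, and showed that maximizing the number of v-structures is NP-hard.

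Sharma (2024) computes $M(G)$ in time $O(n(2^{O(d^4k^4)}+n^2))$ for graphs with $n$ nodes, degree $d$ and treewidth $k$, and leaves the complexity of the problem open. Our starting point is Sharma (2023), which improves the exponent to $O(d^2k^2)$ for chordal graphs and gives a polynomial-time algorithm for trees. For the related problem of counting the DAGs in one MEC, parameterized algorithms were followed by a polynomial-time algorithm (Wienöbst, Bannach and Liśkiewicz, 2021). Our results rule out the same outcome for $M(G)$, even on chordal graphs, unless $\mathrm{FP}=\#\mathrm P$.

We borrow several techniques. Theorem 3.2 is modeled on the theorem of Stanley (1973) that the chromatic polynomial at $-1$ counts acyclic orientations up to sign. Inclusion–exclusion over sources or sinks goes back to Robinson (1973), and Steinsky (2003) used inclusion–exclusion for MECs of size one. Reductions that work modulo many primes are due to Brightwell and Winkler (1991). Curticapean, Limaye and Srinivasan (2022) used Sidon sets to prove hardness for monomial symmetric polynomials, and Lemma 3.9 is a numerical relative of their result. Classification by a forbidden induced subgraph follows the example of Král', Kratochvíl, Tuza and Woeginger (2001). Liu and Meng (2026) recently proved that counting perfect matchings is #P-complete on unit interval graphs. We do not use their reduction.

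**Our Contribution and Organization of the Paper.** Let $F_5$ be $K_5$ minus two edges with a common endpoint. We prove two dichotomies.

- On $H$-free chordal graphs, $M(G)$ is computable in polynomial time if $H$ is complete or an induced subgraph of $P_4$ or $F_5$. Otherwise computing it is #P-complete (Theorem 4.2).
- On $H$-free graphs, $M(G)=1$ if $H$ is an induced subgraph of $P_3$. Otherwise computing it is #P-complete (Theorem 4.3).

Forests are the case $H=K_3$ of the first theorem. The cases $H=P_4$ and $H=F_5$ include all threshold graphs and all block graphs, so they allow unbounded degree and treewidth.

The hard classes are very restricted. A complete multipartite graph is specified by a list of part sizes and has clique-width at most two, so bounded clique-width does not help. For complete multipartite and chordal skeletons, the number of DAGs and the size of any given MEC are both computable in polynomial time. The difficulty comes entirely from identifying equivalent DAGs.

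Section 2 fixes terminology and lists the results we cite. Section 3 develops the algorithms and the reductions, and Section 4 derives the dichotomies. The longer proofs are given in full in the Supplementary Material (Section 5).

## 2 Preliminary

**Graph Terminologies.** Graphs are finite and simple, and $[q]=\{1,\dots,q\}$. A graph is *$H$-free* if it has no induced copy of $H$. We write $G+H$ for the disjoint union and $G\vee H$ for the join. Thus $F_5=K_2\vee(K_1+K_2)$. The *gem* is $K_1\vee P_4$, and $K_5-e$ is $K_5$ minus an edge. Two nodes are *twins* if their closed neighborhoods are equal. A *block* is a maximal connected subgraph without a cut node.

A graph is *chordal* if it has no induced cycle of length at least four. It is *split* if its nodes can be partitioned into a clique and an independent set, and *complete split* if all edges between the two sets are present.

In a *co-chain graph*, the nodes are arranged on a line and colored red or blue. Each color class is a clique, and a red node is adjacent to exactly the blue nodes on its left. Such a graph is a unit interval graph, and hence chordal. Indeed, if it has $n$ nodes, give the $i$th node the interval $[i-n,i]$ if it is red and $[i,i+n]$ if it is blue.

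We write $\operatorname{surj}(s,k)$ for the number of surjections $[s]\to[k]$. The parts of an ordered partition $\sigma$ are its *cells*, and $|\sigma|$ is their number. Setting $q=-1$ in $q^s=\sum_k\binom qk\operatorname{surj}(s,k)$ gives

$$\sum_{\sigma\text{ an ordered partition of }[s]}(-1)^{|\sigma|}=(-1)^s. \tag{1}$$

**Reductions.** Reductions are polynomial-time Turing reductions, and the numerical parameters of our hard problems are written in unary. We often recover an integer of polynomial bit length by Chinese remaindering. For this, polynomially many primes of polynomial size suffice, even if they must exceed a given polynomial bound. Congruences modulo $p$ are also used for rationals with denominators prime to $p$.

**Theorem 2.1.** *It is #P-hard to count perfect matchings of a graph (Valiant, 1979), linear extensions of a poset of height two (Dittmer and Pak, 2020), and acyclic orientations of a bipartite graph (Vertigan and Welsh, 1992).*

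**Lemma 2.2** (Stanley, 1973, 1986; Knuth, 1973). *Consider a poset with $s$ elements and $e$ linear extensions.*

1. *The number of strictly increasing maps into $[q]$ is a polynomial in $q$ with value $(-1)^s$ at $-1$.*
2. *The increasing maps into $[0,t]$ form a set of volume $e\,t^s/s!$.*
3. *If each element has at most one upper cover, then $e=s!/\prod_x h_x$, where the hook length $h_x$ is the number of elements $y\le x$. The dual statement also holds.*

**Theorem 2.3** (Courcelle and Mosbah, 1993; Courcelle, Makowsky and Rotics, 2001). *Fix $k$ and a monadic second-order formula $\varphi(X_1,\dots,X_j)$ about sets of nodes and edges in graphs with a fixed number of node colors. For a graph of treewidth at most $k$ and integer weights $w_i(x)$, the sum of $\prod_i\prod_{x\in X_i}w_i(x)$ over all tuples satisfying $\varphi$ is computable in polynomial time.*

## 3 Counting MECs with special skeletons

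**Problem 1** (Counting MECs). **Input:** A graph $G$. **Output:** $M(G)$.

Each MEC has a unique essential graph, and the characterization of essential graphs by Andersson, Madigan and Perlman (1997) can be checked in polynomial time. So Problem 1 is in #P.

### 3.1 Counting MECs through labelings

**Definition 3.1** (Admissible labeling). A *labeling* $c$ assigns a real number, its *level*, to each node. It is *admissible* if, for every induced path $u-v-w$,

$$c(u)=c(v)\quad\Longrightarrow\quad c(w)>c(v).$$

Let $P_G(q)$ be the number of admissible labelings with levels in $[q]$.

In other words, when two adjacent nodes share a level, every third node adjacent to exactly one of them lies higher. Only the relative order of levels matters. Hence $P_G(q)=\sum_\gamma s_\gamma\binom q\gamma$ is a polynomial, where $s_\gamma$ counts the admissible surjections onto $[\gamma]$.

**Theorem 3.2.** *Every graph $G$ with $n$ nodes satisfies $M(G)=(-1)^nP_G(-1)$.*

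For example, the path on three nodes has $P_G(q)=q^2(q-1)$ and two MECs.

*Proof.* Call a node set $R$ *free* if any two adjacent nodes of $R$ are twins in $G$. Call a node a *possible sink* of an MEC if it is a sink of some DAG in the class. If $v$ is a possible sink, then every induced three-node path centered at $v$ is a v-structure, and no v-structure has $v$ as an end. So two possible sinks are never the center and an end of such a path. The possible sinks therefore form a free set.

Let $R$ be free. Extend a DAG on $G-R$ by directing all edges between $G-R$ and $R$ into $R$, and orienting $G[R]$ acyclically. An induced three-node path centered in $R$ has both ends outside $R$. Thus the new v-structures are exactly these paths, however $G[R]$ is oriented. All these extensions are equivalent, and every node of $R$ is a sink in one of them.

Conversely, suppose that all nodes of $R$ are possible sinks of an MEC. Its v-structures meeting $R$ are then exactly the paths just described. So restriction to $G-R$ is a bijection from these MECs to the MECs of $G-R$. (This restriction is the projection of Sharma, 2024.)

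Every MEC of a nonempty graph has a possible sink. Inclusion–exclusion gives

$$\sum_{R\text{ free}}(-1)^{|R|}M(G-R)=0\qquad(n\ge1). \tag{2}$$

A labeling into $[q]$ is admissible exactly when the set $R$ on level $q$ is free and the labeling of $G-R$ is admissible. Hence $P_G(q)=\sum_{R\text{ free}}P_{G-R}(q-1)$ as polynomials. Since $P_G(0)=0$ for $n\ge1$, the numbers $(-1)^nP_G(-1)$ also satisfy (2). Both quantities equal $1$ for the graph without nodes. ∎

The *pattern* of an admissible labeling records, for each edge, whether its ends have equal levels (the edge is *tied*) or which end is higher (the edge *points* to that end). The components formed by tied edges are cliques, which we call the *cells* of the pattern. A pattern with $\beta$ cells has *sign* $(-1)^{n-\beta}$.

**Corollary 3.3.** *$M(G)$ is the sum of the signs of all patterns of $G$.*

*Proof.* Admissibility depends only on comparisons along edges. The labelings with a given pattern are therefore the strictly increasing maps on a poset of $\beta$ cells. Apply Lemma 2.2(1) and Theorem 3.2. ∎

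A level is *marked* if it contains a node that is nonadjacent to some other node on the same or a lower level.

**Definition 3.4** (Layout). A *$b$-layout* is an admissible labeling with levels in $\{\frac12,1,\frac32,\dots,b,b+\frac12\}$ whose marked levels are exactly $1,\dots,b$. The non-integer levels are called *half levels*. Let $T_b(G)$ be the sum, over all $b$-layouts, of $(-1)^{\text{number of nodes on half levels}}$.

**Lemma 3.5.** *For all $j\ge0$,*

$$M(G\vee K_j)=\sum_{b=0}^n(-1)^{n+b}(b+1)^j\,T_b(G).$$

*Hence all $T_b(G)$ can be computed in polynomial time from $M(G\vee K_0),\dots,M(G\vee K_n)$.*

*Proof.* Let $P^{(b)}(q)$ count the admissible labelings of $G$ into $[q]$ with $b$ marked levels. A new universal node may take any unmarked level, including an empty one, and no other. So $P_{G\vee K_j}(q)=\sum_b(q-b)^jP^{(b)}(q)$.

The value $P^{(b)}(-1)$ counts admissible surjections onto $[\gamma]$ with $b$ marked levels, with sign $(-1)^\gamma$, over all $\gamma$. Merge each maximal run of unmarked levels into one half level. The nodes of a run are adjacent to each other and to all lower nodes, so the result is a $b$-layout. Conversely, any ordered partition of each half level gives such a surjection. By (1), $P^{(b)}(-1)=(-1)^bT_b(G)$. Theorem 3.2 gives the formula, and the resulting Vandermonde system is invertible. ∎

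### 3.2 Counting MECs of a $P_4$-free, $K_t$-free or $F_5$-free chordal graph

**Lemma 3.6.** *For $P_4$-free chordal graphs, $P_G$ and $M(G)$ are computable in polynomial time.*

These graphs are the ancestor graphs of rooted forests. The algorithm decomposes a labeling at the first level where two nonadjacent nodes have appeared.

**Lemma 3.7.** *Fix $k$. If each block of $G$ has treewidth at most $k$ or is a complete split graph, then $M(G)$ is computable in polynomial time. This applies to $F_5$-free chordal graphs and, for fixed $t$, to $K_t$-free chordal graphs.*

Here we sum over patterns and pass three numbers across each cut node. Both lemmas are proved in Section 5.1.

### 3.3 Some hard sums

Let $a_0,\dots,a_r$ be positive integers with sum $\alpha$, and write $a(B)=\sum_{i\in B}a_i$. A *packing* $\pi$ is a family of disjoint nonempty subsets of $\{0,\dots,r\}$. Let $u(\pi)$ be the number of indices it leaves uncovered, and put

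$$\Lambda(\pi)=\frac{(\alpha+|\pi|)!}{\prod_{B\in\pi}(1+a(B))}.$$

Take $\alpha$ distinct letters, $a_i$ of type $i$, and one marker for each $B\in\pi$. By Lemma 2.2(3), $\Lambda(\pi)$ counts the linear orders in which each marker $B$ precedes all letters with type in $B$.

**Lemma 3.8.** *Each of the following sums is #P-hard to compute:*

$$\Theta_1=\sum_{\pi\text{ a packing}}(-1)^{|\pi|}2^{-u(\pi)}\Lambda(\pi),\qquad \Theta_2=\sum_{\substack{\pi\text{ a partition of }[r]\\ \text{without singletons}}}(-1)^{|\pi|}\Lambda(\pi).$$

**Lemma 3.9.** *Given positive integers $e_1,\dots,e_r$, an integer $k\ge r$ and a prime $p\mid k$, it is #P-hard to compute the residue modulo $p$ of*

$$J(k;e)=\sum_{f:[r]\to[k]\text{ injective}}\ \prod_{i=1}^r f(i)^{e_i}.$$

Both lemmas are proved in Section 5.2 by reductions from perfect matchings.

### 3.4 Counting MECs of a complete multipartite or bipartite graph

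**Lemma 3.10.** *Problem 1 is #P-hard for complete multipartite graphs.*

*Proof.* Let $G$ have parts of sizes $a_0+1,\dots,a_r+1$. Each $G\vee K_j$ is complete multipartite, so Lemma 3.5 gives us $T_\alpha(G)$.

A marked level contains a node $v$ with a non-neighbor $w$ that is not higher. For any node $u$ of another part, $v-u-w$ is an induced path, so $u$ is not on this level. Thus every marked level lies within one part.

A node that is strictly lowest in its part must therefore be on a half level, and no other node can be on one. So part $i$ occupies at most $a_i$ marked levels. In an $\alpha$-layout it occupies exactly $a_i$. If the first of these is $t_i$, there are two options.

- Two nodes share level $t_i$, and the others have levels of their own. This can be done in $(a_i+1)!/2$ ways.
- One node is on one of the $t_i$ half levels below $t_i$, and the others have levels of their own. This can be done in $t_i(a_i+1)!$ ways, each with sign $-1$.

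All combinations of these options are layouts. Hence

$$T_\alpha(G)=\prod_i(a_i+1)\cdot\sum_{\text{orders of the }\alpha\text{ letters}}\ \prod_i\left(\tfrac12-t_i\right),$$

where $t_i$ is the position of the first letter of type $i$.

Expand the last product. The term $\prod_{i\in S}t_i$ counts the ways to place each $i\in S$ in a gap before the first letter of type $i$. Apply (1) to the indices in each gap, and regard the cells as markers. This gives

$$\sum_{\text{orders}}\prod_{i\in S}(-t_i)=\sum_{\pi\text{ a partition of }S}(-1)^{|\pi|}\Lambda(\pi).$$

So $T_\alpha(G)=\Theta_1\prod_i(a_i+1)$, and Lemma 3.8 applies. ∎

**Lemma 3.11.** *Problem 1 is #P-hard for bipartite graphs.*

*Proof.* Let $\Gamma$ be bipartite, with $n$ nodes, $m$ edges and $a$ acyclic orientations. Attach $\ell$ leaves to each node to obtain $G$. There are $a2^{\ell n}$ patterns without ties, all of sign $+1$.

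If a node of $G$ meets a tied edge, all its other edges point away from it. So at most $n3^m(\ell+1)(2^\ell+\ell)^{n-1}$ patterns have a tie. For polynomially large $\ell$, Corollary 3.3 shows that $a$ is the integer nearest to $M(G)/2^{\ell n}$. ∎

### 3.5 Counting MECs of a split graph

Let $\mathcal X$ be a family of nonempty subsets of a set $K$. A *split graph over $\mathcal X$* has the clique $K$, and each of its independent nodes has a neighborhood in $\mathcal X$.

A set $X$ *cuts* a cell if it meets the cell without containing it. For an ordered partition $\sigma$ of $K$, let $g_X(\sigma)$ be one plus the number of cells that are contained in $X$ and come after all cells cut by $X$.

**Lemma 3.12.** *Given integers $y_X$, possibly negative, the sum*

$$\Psi=\sum_\sigma(-1)^{|K|-|\sigma|}\prod_{X\in\mathcal X}g_X(\sigma)^{y_X}$$

*can be computed in polynomial time with an oracle for $M$ on split graphs over $\mathcal X$.*

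*Proof.* Take a prime $p>|K|+1$, and choose $y'_X\in[p-1]$ congruent to $y_X$ modulo $p-1$. Let $G$ have $p\,y'_X$ independent nodes with neighborhood $X$, for each $X$.

In any pattern, at most one of the nodes with neighborhood $X$ meets a tied edge, because such a node is lower than all the others. Let $\mathbb Z/p$ permute these nodes without fixed points, independently for each $X$. A pattern with a tied independent node is not fixed by this $p$-group. Its orbit has constant sign and size divisible by $p$.

Any other pattern consists of an ordered partition $\sigma$ of $K$ and a position for each independent node among the cells that meet its neighborhood $X$. The only restriction is that the node lies above every cell cut by $X$, which leaves $g_X(\sigma)$ positions. Since $1\le g_X<p$, Corollary 3.3 and Fermat's little theorem give $M(G)\equiv\Psi\pmod p$.

Finally, $\Psi\cdot((|K|+1)!)^{\sum|y_X|}$ is an integer of polynomial bit length. Chinese remaindering recovers it. ∎

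**Observation 3.13.** *Let $f_1,f_2$ be monomials in the $g_X$ with polynomially bounded integer exponents. Suppose that $f_1$ has a known maximum $\phi_1$, attained on a set $\Sigma_1$, and is at most $\phi_1/2$ elsewhere. Suppose that on $\Sigma_1$ the function $f_2$ has a known maximum $\phi_2$, attained on $\Sigma_2$, and is otherwise at most $\phi_2|K|/(|K|+1)$. Then the oracle of Lemma 3.12 gives $\sum_{\sigma\in\Sigma_2}(-1)^{|\sigma|}$ in polynomial time.*

*Proof.* For polynomially large $C$, the ratio $f_1^Cf_2/(\phi_1^C\phi_2)$ equals $1$ on $\Sigma_2$ and is at most $|K|/(|K|+1)$ elsewhere. There are at most $|K|^{|K|}$ ordered partitions. Apply Lemma 3.12 to a polynomially large power of $f_1^Cf_2$, normalize, and round. ∎

**Lemma 3.14.** *Problem 1 is #P-hard for $H$-free split graphs when $H$ is $K_5-e$, the gem, or $K_3+K_1$.*

*Proof.* Note that $g_{\{v\}}=2$ if $\{v\}$ is a cell, and $g_{\{v\}}=1$ otherwise.

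*The case $H=K_5-e$.* We use sets of size at most two. Independent nodes then have degree at most two, so the graphs are $H$-free.

Take a poset of height two. Let $K$ contain two nodes $s,s'$ for each minimal element $s$, and one node $u$ for each other element. Put

$$f_1=\prod_s\frac{g_{\{s,s'\}}}{g_{\{s\}}\,g_{\{s'\}}}\prod_u g_{\{u\}},\qquad f_2=\prod_{s<u}g_{\{s,u\}}.$$

The factor of $s$ in $f_1$ is $2$ if $\{s,s'\}$ is a cell, and at most $1$ otherwise. So $\Sigma_1$ consists of the orderings of the cells $\{s,s'\}$ and $\{u\}$. On $\Sigma_1$, we have $g_{\{s,u\}}=2$ if $s$ precedes $u$, and $g_{\{s,u\}}=1$ otherwise. Thus $\Sigma_2$ is the set of linear extensions, all with the same sign. Observation 3.13 counts them.

*The case of the gem.* We use a family in which any two sets are nested or disjoint. The ends of an induced $P_4$ in a split graph are independent nodes with incomparable neighborhoods. Here those neighborhoods are disjoint, so there is no gem.

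Let $r\ge2$. Let $K$ consist of $s_1,\dots,s_r$ and disjoint sets $U_0,\dots,U_r$ with $|U_i|=a_i$. Put

$$f_1=\prod_{u\in\bigcup U_i}g_{\{u\}}\Big/\prod_{i=1}^rg_{\{s_i\}},\qquad f_2=\prod_{i=1}^r g_{U_i\cup\{s_i\}}.$$

The set $\Sigma_1$ is defined by every $u$ being a singleton cell and no $s_i$ being one. On $\Sigma_1$, the $i$th factor of $f_2$ is one plus the number of nodes of $U_i$ after $s_i$. So $\Sigma_2$ requires each $s_i$ to precede all of $U_i$. Exactly $\Lambda(\pi)$ of its members partition the $s_i$ according to $\pi$. Observation 3.13 gives $(-1)^\alpha\Theta_2$.

*The case $H=K_3+K_1$.* We use sets that omit at most one node of $K$. The non-neighbors of any node then contain no triangle, so the graphs are $H$-free.

Take an instance of Lemma 3.9, where we may assume $r\ge2$. Let $K$ consist of $[r]$ and $j$ extra nodes. Since $g_K=|\sigma|+1$, interpolation in the exponent of $g_K$ gives

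$$\Phi_j=\sum_{|\sigma|=k}\ \prod_{i=1}^r g_{K\setminus\{i\}}(\sigma)^{e_i}.$$

Number the cells from last to first. Let $f(i)$ be the cell of $i$, and let $D$ be the set of cells containing extra nodes. Then $g_{K\setminus\{i\}}$ equals $k$ if $i$ is alone in its cell, and $f(i)$ otherwise. So the summand depends only on $(f,D)$.

Let $N_\delta$ be its sum over all pairs with $|D|=\delta$ and $D\cup f([r])=[k]$. The triangular system $\Phi_j=\sum_\delta\operatorname{surj}(j,\delta)N_\delta$, for $0\le j\le k$, determines all $N_\delta$.

In $\sum_\delta(-1)^{k-\delta}N_\delta$, fix $f$ and decide for each cell whether it belongs to $D$. A cell with two or more elements of $[r]$ contributes two terms that cancel. Hence

$$\sum_\delta(-1)^{k-\delta}N_\delta=\sum_{f\text{ injective}}\prod_i\big(f(i)^{e_i}-k^{e_i}\big)\equiv J(k;e)\pmod p.\qquad∎$$

### 3.6 Counting MECs of a unit interval graph

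A co-chain graph has no three pairwise nonadjacent nodes, so the preceding constructions are unavailable. We use an intermediate problem.

**Problem 2** (Counting schedules). **Input:** Jobs $1,\dots,m$, where job $i$ has $d_i\ge1$ *early* and $a_i\ge1$ *late* operations, all distinguishable. **Output:** The polynomial $S(q)$ that counts assignments of times in $[q]$ to the operations such that

1. in each job, all early operations strictly precede all late ones;
2. any two operations with equal times are a late operation of some job $i$ and an early operation of some job $j>i$.

**Lemma 3.15.** *Problem 2 is #P-hard.*

**Lemma 3.16.** *Problem 2 reduces to Problem 1 on co-chain graphs.*

*Proof sketch.* Each job is represented by three classes of twins. The class sizes are chosen so that the dominant contribution to $T_b(G)$ comes from layouts whose top $q$ marked levels form a schedule. Rounding then gives $S(q)$.

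Complete proofs of both lemmas are in Section 5.3.

## 4 Time Complexity

Lemmas 3.10, 3.11 and 3.14–3.16 give the following.

**Theorem 4.1.** *Counting MECs is #P-complete on each of the following classes:*

1. *complete multipartite graphs;*
2. *bipartite graphs;*
3. *$(K_5-e)$-free split graphs;*
4. *gem-free split graphs;*
5. *$(K_3+K_1)$-free split graphs;*
6. *co-chain graphs, and hence unit interval graphs.*

**Theorem 4.2.** *Fix a graph $H$. Counting the MECs of an $H$-free chordal graph takes polynomial time if $H$ is complete or an induced subgraph of $P_4$ or $F_5$. Otherwise it is #P-complete.*

*Proof.* The algorithms are Lemmas 3.6 and 3.7.

Classes 3–6 of Theorem 4.1 are chordal. If one of them consists of $H$-free graphs, the problem is #P-complete. Otherwise $H$ is an induced subgraph of a member of each. Then $H$ is split, has no three pairwise nonadjacent nodes, and contains no induced $K_5-e$, gem or $K_3+K_1$. We show that $H$ is one of the listed graphs.

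Partition $H$ into a maximal clique $K$ and an independent set $I$. Then $|I|\le2$. If $I$ is empty, $H$ is complete.

Suppose $I=\{x\}$. The node $x$ has at most two non-neighbors in $K$, since there is no $K_3+K_1$. It has at least one by maximality, so it has at most two neighbors, since there is no $K_5-e$. Hence $H$ is an induced subgraph of $F_5$.

Suppose $I=\{x,y\}$. Every node of $K$ is adjacent to $x$ or $y$. Choose non-neighbors $u$ of $x$ and $v$ of $y$ in $K$. Then $x-v-u-y$ is an induced path. A further node $w\in K$ adjacent to both $x$ and $y$ would give a gem. If $w$ is nonadjacent to $x$, say, then $\{w,u,y,x\}$ induces $K_3+K_1$. Hence $H=P_4$. ∎

**Theorem 4.3.** *Fix a graph $H$. If $H$ is an induced subgraph of $P_3$, every $H$-free graph has exactly one MEC. Otherwise counting the MECs of an $H$-free graph is #P-complete.*

*Proof.* A $P_3$-free skeleton admits no v-structure, which proves the first statement. If one of classes 1, 2 and 6 consists of $H$-free graphs, the problem is #P-complete. Otherwise $H$ is complete multipartite with at most two parts, each of size at most two, and $H$ is chordal. It is then an induced subgraph of $P_3$. ∎

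## 5 Supplementary Material

### 5.1 Omitted proofs of Section 3.2

*Proof of Lemma 3.6.* Every connected $P_4$-free chordal graph has a universal node (Wolk, 1965). Removing such nodes recursively gives a rooted forest in which two nodes are adjacent in $G$ exactly when one is an ancestor of the other. Since $P_G$ is multiplicative over components, it suffices to treat rooted subtrees.

For $0\le\theta\le q\le n$, let $P_v(q,\theta)$ count the admissible labelings into $[q]$ of the subtree rooted at $v$ in which the nodes of level at most $\theta$ form a clique. Put $P_v(q)=P_v(q,0)$. We compute these numbers from the leaves upward. If the subtree is a single downward path with $s$ nodes, the answer is $q^s$.

*An auxiliary table.* For a downward path $p_1,\dots,p_k$ and $i<k$, let $H_i$ be the union of the subtrees rooted at the children of $p_i$ other than $p_{i+1}$. Take $f$ *low* levels followed by $s$ *high* levels. Let $Q_{p_1,p_k}(f,s,h)$ count the labelings of the path and $H_1,\dots,H_{k-1}$ such that

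- each $H_i$ is labeled admissibly with high levels that are not used by $p_1,\dots,p_i$;
- if $p_i$ and $p_j$ share a level and $i<j$, then all of $H_i,\dots,H_{j-1}$ lies higher;
- exactly $h$ high levels occur on the path.

If all $H_i$ are empty, this number is $\binom sh\sum_g(-1)^{h-g}\binom hg(f+g)^k$.

Otherwise, number the high levels $1,\dots,s$. Let $\eta$ be the least level in the forests, and let $H_i$ be the first forest that uses it. High levels below $\eta$ behave like low levels. Suppose that the path uses $h_0$ of them, which we enforce by inclusion–exclusion.

The nodes $p_1,\dots,p_i$ avoid $\eta$. If they use $h_1$ levels above $\eta$, these levels are forbidden to $H_i$, to the remaining path, and to the remaining forests. There is no other interaction between the three pieces. With $s'=s-\eta+1-h_1$, we get

$$\begin{aligned}Q_{p_1,p_k}(f,s,h)=\sum_{i,\eta}\ \sum_{\substack{h_0+h_1+h_2=h\\ h_0<\eta,\ h_1\le s-\eta}}\ \sum_{g=0}^{h_0}&(-1)^{h_0-g}\binom{\eta-1}{h_0}\binom{h_0}g\,Q_{p_1,p_i}(f+g,s-\eta,h_1)\\ &\cdot\big(P_{H_i}(s')-P_{H_i}(s'-1)\big)\,Q_{p_{i+1},p_k}(f+g,s',h_2).\end{aligned}$$

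*The main recurrence.* Suppose that the subtree at $v$ is not a clique of $G$. Given a labeling, let $t$ be least such that the set $V_t$ of nodes of level at most $t$ is not a clique. The nodes comparable with all of $V_t$ form a downward path $v=p_1,\dots,p_k=z$. The pair $(t,z)$ is characterized by three conditions:

- (a) the forests $H_1,\dots,H_{k-1}$ lie above level $t$;
- (b) at least two child subtrees of $z$ meet $V_t$;
- (c) the proper descendants of $z$ below level $t$ form a clique.

Ties below $t$ are always admissible. By (b), a path node cannot share a level at least $t$ with a neighbor off the path. By (b) and (c), some proper descendant of $z$ has level $t$, so the path avoids $t$.

It follows that the path and its forests are counted by $Q_{v,z}(t-1,q-t,h)$. The child subtrees of $z$ must be labeled admissibly, satisfy (b) and (c), and avoid the $h$ high levels of the path. Therefore

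$$P_v(q,\theta)=\sum_{t=\theta+1}^q\ \sum_z\ \sum_{h=0}^{q-t}Q_{v,z}(t-1,q-t,h)\,I_z(q-h,t),$$

where $I_z(q',t)$ counts the admissible labelings into $[q']$ of the child subtrees that satisfy (b) and (c).

For a child $y$ of $z$, put $e_y=P_y(q'-t)$, $f_y=P_y(q'-t+1)$ and $g_y=P_y(q',t-1)$. Under (c), at most one child subtree uses levels below $t$. Counting these labelings and subtracting those that violate (b) gives

$$I_z(q',t)=\prod_yf_y+\sum_y(g_y-f_y)\prod_{y'\ne y}f_{y'}-\prod_ye_y-\sum_y(g_y-e_y)\prod_{y'\ne y}e_{y'}.$$

All numerical arguments are at most $n$, and all entries have polynomial bit length. The recursion for $Q$ uses shorter paths and proper subtrees. So the tables take polynomial time. Interpolation gives $P_G$, and Theorem 3.2 gives $M(G)$. ∎

*Proof of Lemma 3.7.* In a pattern, give a node state $\mathsf t$ if it meets a tied edge, state $\mathsf s$ if all its edges point away from it, and state $\mathsf o$ otherwise. For integer weights $w_v(\cdot)$, let $Z(G)$ be the sum over patterns of the sign times $\prod_vw_v(\text{state of }v)$. With unit weights, $Z(G)=M(G)$. The sum is multiplicative over components.

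*Cut nodes.* Let $G=G_1\cup G_2$, where the two graphs share only $v$. Labelings of $G_1$ and $G_2$ can be shifted to agree at $v$. The only new induced three-node paths are centered at $v$. So two patterns combine exactly when state $\mathsf t$ at $v$ on either side is matched by state $\mathsf s$ on the other. Signs multiply.

Let $Z_{\mathsf s},Z_{\mathsf o},Z_{\mathsf t}$ be the sums for $G_2$ with the state of $v$ prescribed and its weight omitted. Then $Z(G)$ equals $Z(G_1)$ with the new weights

$$w'_v(\mathsf s)=w_v(\mathsf s)Z_{\mathsf s}+w_v(\mathsf o)Z_{\mathsf o}+w_v(\mathsf t)Z_{\mathsf t},\qquad w'_v(\mathsf o)=w_v(\mathsf o)(Z_{\mathsf s}+Z_{\mathsf o}),\qquad w'_v(\mathsf t)=w_v(\mathsf t)Z_{\mathsf s}.$$

We remove leaf blocks one at a time. The weights are signed counts of patterns of the removed parts, so their bit length is polynomial. It remains to compute $Z$ for one block.

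*Blocks of bounded treewidth.* Color the block properly with $k+1$ colors. A pattern is specified by its tied edges and the edges that point to the larger color. These sets describe a pattern exactly when the condition on induced paths holds and no closed walk along ties and forward arcs contains an arc. Both conditions, and the three states, are definable in monadic second-order logic. The sign is obtained by giving weight $-1$ to each node tied to a node of smaller color. Theorem 2.3 applies.

*Complete split blocks.* Let the clique be $K$ and the independent set be $I$. A pattern induces an ordered partition $K_1,\dots,K_r$ of $K$, which contributes the sign $(-1)^{|K|-r}$. At most one node of $I$ has state $\mathsf t$.

- If none does, $I$ contributes $\prod_x(w_x(\mathsf s)+r\,w_x(\mathsf o))$. The part in which no node of $I$ precedes $K_1$ is $\prod_xr\,w_x(\mathsf o)$.
- If $x$ is tied to $K_j$, the other nodes of $I$ lie above $K_j$. Then $I$ contributes $-w_x(\mathsf t)\prod_{x'\ne x}(r-j+1)w_{x'}(\mathsf o)$.

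Enumerate $r$, the pair $(x,j)$ if there is one, and whether a node of $I$ precedes $K_1$. Also enumerate whether $K_1$ and $K_j$ are singletons, their nodes if so, and the number $s$ of other singleton cells. There are polynomially many choices, and they determine the states of the named nodes.

Every other node of $K$ has state $\mathsf o$ if it is a singleton and state $\mathsf t$ otherwise. The sum of their weights over all choices of the $s$ singletons is the coefficient of $y^s$ in $\prod_u(y\,w_u(\mathsf o)+w_u(\mathsf t))$. We multiply by the number of placements of these singletons, which is a falling factorial. We also multiply by the number of ways to fill the $c$ remaining cells with the $l$ remaining nodes, at least two in each. This is $l!$ times the coefficient of $y^l$ in $(e^y-1-y)^c$. All of this takes polynomial time.

*The two classes.* A $K_t$-free chordal graph has treewidth at most $t-2$. Now consider a block of an $F_5$-free chordal graph. If it has no $K_4$, its treewidth is at most two. Otherwise take a clique tree of the block. The intersection of adjacent cliques separates the remaining nodes on the two sides of that tree edge (Blair and Peyton, 1993), so it has at least two nodes.

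Let $K,K'$ be adjacent cliques. If $|K\setminus K'|\ge2$, then two nodes of $K\cap K'$, two of $K\setminus K'$ and one of $K'\setminus K$ induce $F_5$. So adjacent cliques differ by exchanging one node, and all maximal cliques have the same size, at least four.

Suppose that $K$ has neighbors $K-u+x$ and $K-v+y$ with $u\ne v$. Then $y$ is adjacent to neither $x$ nor $v$. The nodes $x,v,y$ and two nodes of $K\setminus\{u,v\}$ induce $F_5$. Hence all tree edges have the same separator, and the block is a complete split graph. ∎

### 5.2 Omitted proofs of Section 3.3

Let $\Gamma$ be a graph on $[2\nu]$ with $\mu$ perfect matchings. We may assume that it has more than $\nu$ edges.

**Claim 5.1.** *For $\varepsilon\in\{0,1\}$, one can compute polynomially bounded integers $z_1,\dots,z_r$ with the following properties. Call a nonempty set $B\subseteq[r]$ good if $z(B)=-\varepsilon$. There are at most $\nu+1$ pairwise disjoint good sets, and there are exactly $\mu$ families of $\nu+1$ pairwise disjoint good sets. Each such family partitions $[r]$ into $\nu$ triples and one set of size $r-3\nu\ge2$.*

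*Proof.* Use one index for each node, one for each edge, and one further index $*$. Put $L=20\nu^3$ and

$$z_v=L+v+4\nu v^2,\qquad z_{uv}=-z_u-z_v-\varepsilon.$$

Choose $z_*$ so that the total is $-\varepsilon(\nu+1)$. We have $L<z_v<2L$. For $u\ne v$, the sum $z_u+z_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$.

A good set without $*$ contains an edge, and therefore at least two nodes. If it has exactly two nodes, their weight is below $4L$, so it has exactly one edge, which must join them. Thus there are at most $\nu$ disjoint good sets without $*$, and $\nu$ such sets are the triples of a perfect matching.

The indices outside these triples are $*$ and the unused edges. They form a good set. No proper subset containing $*$ is good, because edge weights are negative. ∎

*Proof of Lemma 3.8.* Apply Claim 5.1 with $\varepsilon=1$, and put $z_0=1+\sum_{i\ge1}|z_i|$. For a prime $p>2z_0+r+2$, choose $a_i\in[p]$ with $a_i\equiv z_i\pmod p$ for $0\le i\le r$.

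We have $|1+z(B)|<p$ and $1+a(B)<p^2$ for every $B$. Also $1+z(B)>0$ if $0\in B$. So $p$ divides $1+a(B)$ exactly when $B$ is a good subset of $[r]$, and it then divides it once.

The residue of $\alpha$ is $z_0-\nu-1\ge0$. Hence none of $\alpha+1,\dots,\alpha+r+1$ is divisible by $p$. It follows that

$$p^{\nu+1}\Lambda(\pi)/(\alpha+\nu+1)!$$

has denominator prime to $p$, and vanishes modulo $p$ unless $\pi$ contains $\nu+1$ good sets.

For a family of $\nu+1$ good sets, $1+a(B)$ equals $p$ on each matching triple. On the last set it therefore equals $cp$, where $0<c<p$ is computable and does not depend on the matching. Thus

$$\frac{p^{\nu+1}\,\Theta_2}{(\alpha+\nu+1)!}\equiv\frac{(-1)^{\nu+1}\mu}{c}\pmod p.$$

In $\Theta_1$, the index $0$ is either uncovered or forms one more set. This multiplies the right side by $\frac12-\frac{\alpha+\nu+2}{1+a_0}\equiv-\frac12$. Either sum gives $\mu\bmod p$, and Chinese remaindering gives $\mu$. ∎

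*Proof of Lemma 3.9.* Apply Claim 5.1 with $\varepsilon=0$. For a prime $p>\sum|z_i|+r+2$, choose $e_i\in[p-1]$ with $e_i\equiv z_i\pmod{p-1}$. Möbius inversion on the partition lattice gives

$$J(k;e)=\sum_{\pi\text{ a partition of }[r]}\ \prod_{B\in\pi}\Big((-1)^{|B|-1}(|B|-1)!\sum_{t=1}^kt^{e(B)}\Big).$$

For $k=sp$, the inner sum is congruent to $-s$ if $B$ is good, and to $0$ otherwise. So $J(sp;e)\bmod p$ is a polynomial in $s$ of degree at most $\nu+1$. Its coefficient of $s^{\nu+1}$ is $(-1)^r2^\nu(r-3\nu-1)!\,\mu$. Interpolation at $s=1,\dots,\nu+2$ gives $\mu\bmod p$, and Chinese remaindering gives $\mu$. ∎

### 5.3 Omitted proofs of Section 3.6

*Proof of Lemma 3.15.* We first use Problem 2 to compute $\operatorname{per}\big[\binom{x_i}{y_j}\big]_{i,j\in[k]}$ for positive integers $x_i,y_j$.

Take a prime $p>1+\sum x_i+\sum(y_j+1)$. Create $k$ *left* jobs followed by $k$ *right* jobs. Left job $j$ has $p-1-y_j$ early operations and one late operation. Right job $i$ has one early operation and $x_i$ late operations.

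Let $\gamma$ be the number of operations minus $k$. The coefficient $S_\gamma$ of $\binom q\gamma$ in the binomial expansion of $S(q)$ counts schedules onto $[\gamma]$. No three operations share a time. Such a schedule therefore consists of $k$ disjoint permitted pairs and a linear extension of the poset obtained by identifying each pair. By Lemma 2.2(2), $S_\gamma/\gamma!$ is the sum, over all choices of the pairs, of the volume of the increasing maps from that poset into $[0,1]$. This volume is a product over components.

Each left job is paired with at most one later job, and each right job with at most one earlier job. So a component has a central element, with a tree of $D$ elements from left jobs below it and a tree of $E$ elements from right jobs above it. Here $D$ is a sum of numbers $p-1-y_j$, and $E$ is a sum of numbers $x_i$. Both are positive exactly when the central element is a pair joining a left job to a right job. By Lemma 2.2, the volume of the component is

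$$\int_0^1t^D(1-t)^E\,dt=\sum_{h=0}^E\frac{(-1)^h\binom Eh}{D+h+1}, \tag{3}$$

divided by the hook lengths of its noncentral elements.

A hook length is one plus a partial sum of the $x_i$, or one plus a partial sum of the $p-1-y_j$. Since $y_j\ge1$, none of these numbers is divisible by $p$. For the same reason, (3) has denominator prime to $p$ if $D=0$ or $E=0$, when it equals $1/(D+E+1)$. In every case the denominators in (3) are below $p^2$.

Hence the only terms of $p^kS_\gamma/\gamma!$ that survive modulo $p$ are those in which all $k$ pairs join left jobs to right jobs. These terms correspond to permutations of $[k]$. For the component of left job $j$ and right job $i$, all noncentral hook lengths are $1$, and $p$ times (3) is congruent to $(-1)^{y_j}\binom{x_i}{y_j}$. Therefore

$$p^kS_\gamma/\gamma!\equiv(-1)^{\sum y_j}\operatorname{per}\Big[\binom{x_i}{y_j}\Big]\pmod p,$$

and Chinese remaindering gives the permanent.

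Now set $x_i=ui$. The permanent is a polynomial in $u$ with leading coefficient $\operatorname{per}[i^{y_j}]/\prod_jy_j!$, which we find by interpolation. Choose $y_j=e_j+1$ for $j\le r$ and $y_j=1$ for $j>r$. Then $\operatorname{per}[i^{y_j}]=k!\,(k-r)!\,J(k;e)$, and Lemma 3.9 applies. ∎

*Proof of Lemma 3.16.* By interpolation, it suffices to compute $S(q)$ for $q>\sum_{i=1}^ma_i$. Add a job $0$ with $d_0=1$ and $a_0=q-\sum_{i=1}^ma_i$. Put

$$d=\sum_{i=0}^md_i,\qquad N=m+q+d+10,\qquad C=N^4,\qquad b=N^9.$$

*The graph.* The co-chain graph $G$ consists of the following classes of twins, from left to right:

$$W_0,\ D_0,A_0,D_0',\ W_1,\ D_1,A_1,D_1',\ \dots,\ W_m,\ D_m,A_m,D_m',\ W_{m+1},\ Z.$$

The classes $A_i$ and the *walls* $W_i$ are red. The others are blue. Class $x$ has $n_x=\ell\lambda_xk_x^*$ nodes, where $\ell$ is chosen at the end and the other factors are as follows.

| Class $x$ | $W_0$ | $W_i$, $i\ge1$ | $A_i$ | $D_i$, $D_i'$ | $Z$ |
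|---|---|---|---|---|---|
| Target $k_x^*$ | $b-q$ | $b-q-1$ | $a_i$ | $d_i$ | $b-d$ |
| Weight $\lambda_x$ | $1$ | $1$ | $m+2$ | $C$ | $2C$ |

A universal node can be added as a red node at the right end. So Lemma 3.5 gives us $T_b(G)$.

In this graph, admissibility has the following meaning.

- **(R1)** Two classes of one color may share a level exactly when all classes of the other color between them lie entirely above that level.
- **(R2)** On or above the lowest level of $W_0$, adjacent classes of different colors cannot share a level. This is because $W_0$ is adjacent to every other red class and to no blue class.

*Profiles.* The *profile* of a layout records the set of levels used by each class. Whether a labeling is a layout depends only on these sets. Suppose that class $x$ uses $k_x$ integer levels and $h_x$ half levels. The profile contributes $\prod_x\omega(n_x;k_x,h_x)$ to $T_b(G)$, where inclusion–exclusion gives

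$$\omega(n;k,h)=\sum_{i,j}(-1)^{k-i+h-j}\binom ki\binom hj(i-j)^n. \tag{4}$$

Put $\kappa_x=\max(k_x,h_x)$, so that $1\le\kappa_x\le b+1$, and put

$$\Delta=\sum_x\lambda_xk_x^*\ln(\kappa_x/k_x^*),\qquad \Pi=\prod_x(k_x^*)^{n_x}.$$

There are $2^{O(mb)}$ profiles. By (4), each contributes at most $2^{O(mb)}e^{\ell\Delta}\,\Pi$ in absolute value. Call a profile *dominant* if $\Delta>-1/(2b+2)$. We determine the dominant profiles.

We use $k\ln(\kappa/k)\le\kappa-k$ for the walls and $Z$, and $\kappa\le b+1$ for all classes. Since $\ln(b+1)+1\le3N$, the positive terms of $\Delta$ satisfy

$$\begin{aligned}\text{red total}&\le(m+2)\big(q\ln(b+1)+q+2\big)\le3N^3,\\ \text{blue total}&\le2C\big(d\ln(b+1)+d+1\big)\le6N^6.\end{aligned} \tag{5}$$

Fix a dominant profile.

*Step 1: some integer level $\tau$ contains all walls and $Z$.* If one of these $m+3$ classes had $\kappa_x\le b-b/(2N)$, its term would be at most $N-N^8/2$. By (5), this would give $\Delta<-1$. So all of them have $\kappa_x>b-b/(2N)$.

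Level $1$ is marked, so both colors occur on levels at most $1$. The class $W_0$ has no blue neighbor, and $Z$ has no red neighbor. Hence neither uses a half level above $1$, and each misses fewer than $b/(2N)$ integer levels. Both have therefore appeared by level $b/(2N)+1$.

Every node has a non-neighbor in $W_0$ or $Z$, so all higher half levels are empty. Thus $h_x\le b/(2N)+2$ for all $x$, and $\kappa_x=k_x$ for the walls and $Z$. Together these classes miss fewer than $(m+3)b/(2N)<b$ integer levels, which proves the claim.

*Step 2: the blue classes.* By (R1), all $D_i$ and $D_i'$ lie above $\tau$. There the half levels are empty and every wall has appeared. So the blue classes on any integer level form a subset of $\{Z\}$ or of one pair $\{D_i,D_i'\}$. Their total weight is at most $2C$. Consequently

$$\sum_{x\text{ blue}}\lambda_x\kappa_x\le2Cb=\sum_{x\text{ blue}}\lambda_xk_x^*. \tag{6}$$

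If some $D_i$ never shared a level with $D_i'$, then (6) would have slack at least $C$. This would give $\Delta\le-C+3N^3<-1$. So each pair $D_i,D_i'$ shares a level.

*Step 3: the red classes.* By (R1), $A_i$ lies above every level shared by $D_i$ and $D_i'$. It therefore uses no half level and shares no level with another red class. Each integer level thus has red weight at most $m+2$. By (R2), a level shared by $D_0$ and $D_0'$ contains no red class other than $W_0$. Hence

$$\sum_{x\text{ red}}\lambda_x\kappa_x\le(m+2)b-(m+1)=\sum_{x\text{ red}}\lambda_xk_x^*. \tag{7}$$

For distinct integers $k,\kappa\in[b+1]$, we have

$$\kappa-k-k\ln\frac\kappa k=\int_k^\kappa\frac{y-k}y\,dy\ge\frac1{2b+2}.$$

By (6) and (7), dominance now forces $\kappa_x=k_x^*$ for every $x$. So both inequalities are equalities.

*Step 4: dominant profiles are schedules.* Equality in (6) means that the blue part of every integer level is $\{Z\}$ or some $\{D_i,D_i'\}$. Since $d_0=1$, equality in (7) means that one level is $\{W_0,D_0,D_0'\}$, and every other integer level has as its red part either all walls or a single $A_i$.

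A level with all walls precedes all $D_i$, and $A_i$ follows $D_i$. So the first $b-q-1$ integer levels consist of all walls and $Z$, and the next is $\{W_0,D_0,D_0'\}$. Each of the last $q$ contains one $A_i$.

On these last levels, $A_i$ occurs $a_i$ times, and $\{D_j,D_j'\}$ occurs $d_j$ times for $j\ge1$. By (R1), all occurrences of the pair precede $A_j$. By (R2), the pair can accompany $A_i$ only if $i<j$. These are exactly the conditions of Problem 2, with $A_0$ and $Z$ filling the unused places.

Conversely, every schedule gives such a sequence of admissible marked levels, with $\Delta=0$. Since operations are distinguishable, the number of sequences is

$$S^*=S(q)\Big/\prod_{i=1}^ma_i!\,d_i!.$$

All half levels above $1$ are empty. Level $\frac12$ can hold any set of walls, including the empty set, or $Z$ alone.

*Step 5: rounding.* In a dominant profile, $h_x\in\{0,1\}$, and $k_x\ge2$ whenever $h_x=1$. Since $n_x\ge\ell k_x$, formula (4) gives

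$$\omega(n_x;k_x,h_x)=k_x^{n_x}\big((-1)^{h_x}+O(2^be^{-\ell})\big).$$

Sum the signs over the choices for level $\frac12$. The sets of walls contribute $0$ in total, and $\{Z\}$ contributes $-1$. Adding the nondominant profiles, we obtain

$$\big|\,T_b(G)/\Pi+S^*\big|\le2^{O(mb)}e^{-\ell/(2b+2)}.$$

Take $\ell$ to be a sufficiently large constant multiple of $mb^2$. Then $G$ has polynomial size and the error is below $1/2$. Rounding gives $S^*$, and hence $S(q)$. ∎
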